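\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\pl}{\mathrm{p}\ell_n}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{A Square-Root Phase Transition for Regression Analysis of Panel Count Data with a Rapidly Varying Covariate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theory of the Poisson working-likelihood estimator in the proportional rates model for panel count data holds the law of the time-varying covariate fixed. We ask how often the covariate may change. We consider $n$ subjects and one bounded covariate that takes independent values on about $M\le n$ pieces of the follow-up period. The visits are separated and independent of the covariate, the true baseline rate is constant on stretches where no visit can occur, and the fitted baseline may jump on a grid finer than the pieces. Under these and some regularity conditions, the estimator is consistent if and only if $M=o(\sqrt n)$. For $M\sim\kappa\sqrt n$ we find the limit of the profile likelihood and show that its maximizers always exaggerate the standardized effect. For $M\gg\sqrt n$ the estimator runs to the boundary of the parameter set. When there is no effect and $n^{1/3}\ll M\ll n^{1/2}$, the likelihood ratio test and a sandwich Wald test both reject with probability tending to one. In contrast, a simple moment estimator is asymptotically normal at the optimal rate $\sqrt{n/M}$ whenever $n^{1/3}\ll M\ll n$.
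\end{abstract}

\section{Introduction}

Panel count data record how many recurrent events a subject has had between successive visits, but not when they occurred. Covariates are often known in much finer detail. A diary or a sensor may give a new value every day while events are counted every quarter. A standard way to relate the counting process $N$ to such a covariate $X$ is the proportional rates model \citep{Lin2000},
\begin{equation}\label{eq:rate}
E[dN(t)\mid X]=\exp\{\beta X(t)\}\,d\Lambda(t),
\end{equation}
where the cumulative baseline rate $\Lambda$ is unspecified.

The usual estimator maximizes a Poisson likelihood over $\beta$ and over step functions $\Lambda$. For time-invariant covariates, Wellner and Zhang \citep{WZ2007} proved that it is asymptotically normal whether or not the counts are Poisson. Zeng and Lin \citep{ZL2021} treated time-varying covariates under Poisson models, following related work on interval-censored failure times \citep{ZML2016}. Sun et al.\ \citep{Sun2026} studied \eqref{eq:rate} without the Poisson assumption and proposed sandwich standard errors. In all of this theory the law of the covariate is fixed as $n$ grows. Denz and Timmesfeld \citep{DT2026} recently considered exposure windows shorter than the observation intervals, but with a baseline described by a few parameters.

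The simulations in \citep{Sun2026} use a covariate made of $M$ independent pieces. In one overdispersed setting with $n=100$, the reported bias of its coefficient is almost four times as large for $M=15$ as for $M=4$. This suggests a question that, to our knowledge, has not been asked: how many pieces can the estimator tolerate?

We answer it for a single bounded covariate with $M\le n$ independent pieces, under the conditions of Section~\ref{sec:theory}. These include separated visits that are independent of the covariate, a true baseline rate that is constant where no visit can occur, and a fitted baseline that may jump on a grid finer than the pieces. The results are as follows.

(i) The estimator is consistent if and only if $M=o(\sqrt n)$. Beyond the threshold, for $M\gg\sqrt n$, it approaches an endpoint of the parameter set whatever the true coefficient is.

(ii) For $M\sim\kappa\sqrt n$ we obtain the limit of the profile likelihood. It is expressed through a truncated normal mean when the breakpoints are common to all subjects, and through the concave majorant of Brownian motion with square-root drift when they are subject-specific, as in \citep{Sun2026}. For every $\kappa>0$ the standardized effect is exaggerated.

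(iii) Tests fail before consistency does. If $\beta=0$ and $n^{1/3}\ll M\ll n^{1/2}$, the estimate has exact order $M/\sqrt n$ and the likelihood ratio statistic has exact order $M$. The sandwich Wald test based on risk-set means does not repair this.

(iv) The failure is not due to a lack of information. A moment estimator is consistent whenever $1\ll M\ll n$, and it is asymptotically normal at the optimal rate when also $M\gg n^{1/3}$.

Exact limits for an inflated maximum likelihood estimator are known in logistic regression with as many as a constant times $n$ covariates \citep{SC2019,CS2020}. Here there is one coefficient, and the inflation comes from the nonnegativity of the baseline. The scale $\sqrt n$ is familiar from convex aggregation \citep{Tsybakov2003}, where it concerns prediction error. The closest relative of the phenomenon that we know of is weighted quantile sum regression, which multiplies one coefficient by nonnegative weights. Keil et al.\ \citep{Keil2020} reported from simulations that it can be biased away from the null.

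Section~\ref{sec:method} describes the model and the estimator, and Section~\ref{sec:theory} states the main theorems. Section~\ref{sec:inference} treats standard errors and the alternative estimator. Section~\ref{sec:example} works out a balanced design, and Section~\ref{sec:discussion} discusses limitations. The theorems are proved in Appendix~\ref{app:A} and the supporting lemmas in Appendix~\ref{app:B}.

\section{Estimation Methodology}\label{sec:method}

Rescale the study period to $(0,1]$. A subject is seen at times $0\le T_0<\dots<T_J\le1$ with $J\ge1$; write $T$ for this vector and $I_j=(T_{j-1},T_j]$. We observe the counts $Y_j=N(T_j)-N(T_{j-1})$ and the covariate path on $(T_0,T_J]$. For $n$ independent subjects and $\theta=(\beta,\Lambda)$, the working log-likelihood is
\[
\ell_n(\theta)=\sum_{i,j}\{Y_{ij}\log\mu_{ij}(\theta)-\mu_{ij}(\theta)\},\qquad
\mu_j(\theta)=\int_{I_j}e^{\beta X(t)}d\Lambda(t).
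\]
Let $\pl(\beta)$ be its maximum over all $\Lambda$ whose mass lies in a set $\cG_n\subset(0,1]$, and let $\hat\beta$ maximize $\pl$ over a compact interval $\cB$. The set $\cG_n$ is either finite, and possibly random, or the whole interval. In \citep{Sun2026} it consists of the pooled visit times.

The covariate is built as follows. Breakpoints cut $(0,1]$ into left-open, right-closed pieces. On these pieces $X$ takes independent copies of a variable $X^\circ$, drawn independently of the breakpoints. We consider two designs, with $M=M_n$.
\begin{enumerate}[label=(D\arabic*)]
\item The breakpoints are $k/M$ for all subjects, as with daily records. Put $\bar\rho=1$.
\item Each subject has $M-1$ independent uniform breakpoints, as in \citep{Sun2026}, or a Poisson process of breakpoints with rate $M$. Put $\bar\rho=2$.
\end{enumerate}
The Poisson version includes all stationary two-state Markov exposures.

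It is convenient to separate the marginal mean from the effect. Define
\[
W_\beta=\frac{e^{\beta X^\circ}}{Ee^{\beta X^\circ}}-1,\qquad
v(\beta)=\operatorname{sign}(\beta)\operatorname{sd}(W_\beta),\qquad
\chi(\beta)=E(X^\circ W_\beta),\qquad A=(Ee^{\beta X^\circ})\Lambda ,
\]
and let $W_\beta(t)$ be $W_\beta$ evaluated at $X(t)$. Then $\mu_j=\int_{I_j}\{1+W_\beta(t)\}dA(t)$. We call $v(\beta)$ the \emph{standardized effect}; its absolute value is the coefficient of variation of the relative rate. The derivative $\chi'$ is a tilted variance, and $\log(1+v^2)$ has derivative $2\{\chi(2\beta)-\chi(\beta)\}$. Hence $\chi$ and $v$ are smooth with positive derivatives, and $v'(0)=\operatorname{sd}(X^\circ)$.

\section{Asymptotic Theory}\label{sec:theory}

The true parameter $\theta_0=(\beta_0,\Lambda_0)$ and the laws of $X^\circ$ and $T$ do not depend on $n$. Let $\Pi=E\sum_{j=0}^J\delta_{T_j}$ be the mean measure of the visits and $\cS$ its support. A \emph{gap} is a component of $[0,1]\setminus\cS$. Conditioning on $X$ includes conditioning on its breakpoints.

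\begin{enumerate}[label=(C\arabic*)]
\item $\beta_0$ is interior to $\cB$, the variable $X^\circ$ is bounded and nondegenerate, and $M\le n$.
\item $T$ is independent of $X$, and $T_j-T_{j-1}\ge s_0>0$. Almost surely $T_0=0$ or $T_J=1$, and with positive probability both hold.
\item $\Lambda_0$ has a piecewise continuous density that is bounded away from $0$ and $\infty$ and is constant on each gap.
\item $E[Y_j\mid X,T]=\mu_j(\theta_0)$ and $E[\exp(c_0\sum_jY_j)\mid X,T]\le C_0$ for constants $c_0,C_0>0$. There are bounded functions $c_{jk}(T)$, with $c_{jj}$ bounded away from zero, such that $E\sum_{j,k}|\Cov(Y_j,Y_k\mid X,T)-c_{jk}(T)|\to0$ if $M\to\infty$.
\item The longest subinterval of $(0,1]$ without a point of $\cG_n$ has length $o_p(1/M)$.
\end{enumerate}

Condition (C2) allows scheduled or random visits, with either a common start or staggered entry and a common closing date. The last part of (C3) is vacuous if visits can occur at any time. Condition (C4) covers Poisson and gamma-mixed Poisson counts. Condition (C5) always holds for the unrestricted maximizer. It holds for the pooled visit times if $\Pi$ dominates a positive multiple of Lebesgue measure and $M=o(n/\log n)$, since their largest spacing is then $O_p(\log n/n)$. If there are gaps, such as $(0,s_0)$ under a common start, the pooled visit times have to be supplemented there.

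\begin{theorem}[Consistency threshold]\label{thm:threshold}
Under (C1)--(C5), in either design, $\hat\beta\to_p\beta_0$ if and only if $M/\sqrt n\to0$. If $M/\sqrt n\to\infty$, then $|v(\hat\beta)|\to_p\max_{\cB}|v|$, so that $\hat\beta$ approaches an endpoint of $\cB$.
\end{theorem}

To describe the transition we need two groups of quantities. The first depends on the visits and the counts. With $a_0$ the density of the true marginal mean $A_0$, let
\[
w(t)=E\sum_j\frac{1_{I_j}(t)}{A_0(I_j)},\qquad
\sigma^2(t)=E\sum_j\frac{1_{I_j}(t)\,c_{jj}(T)}{A_0(I_j)^2},\qquad
\phi=\frac{\sigma^2}{w},\qquad \alpha=\frac{a_0w}{\sigma},
\]
and $Q=\int_0^1wa_0^2\,dt=\int_0^1\phi\alpha^2dt$. The dispersion $\phi$ equals one for Poisson counts.

The second group depends only on the design of the breakpoints. Let $\xi$ be standard normal, let $B$ be a Brownian motion, and let $K_z$ be the least concave majorant of $y\mapsto B(y)+z\sqrt y$ on $[0,\infty)$. Define
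\[
m(z)=E(\xi+z)_+\ \text{ under (D1)},\qquad m(z)=\tfrac12EK_z(1)\ \text{ under (D2)}.
\]
By Lemma~\ref{lem:gauss} below, $m$ is an increasing bijection from $\mathbb R$ to $(0,\infty)$ and $\bar\rho\, m(z)>z$. Put
\[
F(s)=-\int_0^sm^{-1}(y)\,dy,\qquad \Psi(s)=F(s)+\tfrac12\bar\rho s^2,\qquad
\cF(r)=\int_0^1\phi(t)F\{r\alpha(t)\}\,dt .
\]
Thus $\Psi'>0$ on $(0,\infty)$ and $\Psi'(0+)=\infty$.

\begin{theorem}[Critical regime]\label{thm:critical}
Suppose that (C1)--(C5) hold and $M/\sqrt n\to\kappa\in(0,\infty)$. Then $\{\pl(\beta)-\ell_n(\theta_0)\}/M$ converges in probability, uniformly on $\cB$, to
\begin{equation}\label{eq:Gamma}
\Gamma_\kappa(\beta)=\int_0^1\phi(t)\,\Psi\Big\{\frac{|v(\beta)|\alpha(t)}{\kappa}\Big\}dt-\frac{\bar\rho Q}{2\kappa^2}\Var(W_\beta-W_{\beta_0}).
\end{equation}
The distance from $\hat\beta$ to the set of maximizers of $\Gamma_\kappa$ tends to zero in probability. Every maximizer $\beta^*$ satisfies $|v(\beta^*)|>|v(\beta_0)|$.
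\end{theorem}

\begin{theorem}[A spurious effect]\label{thm:null}
Suppose that (C1)--(C5) hold, $\beta_0=0$ and $n^{1/3}\ll M\ll n^{1/2}$. The function $\cF$ has a unique maximizer $r^*>0$, and
\[
\frac{\sqrt n}{M}|\hat\beta|\to_p\frac{r^*}{\operatorname{sd}(X^\circ)},\qquad
\frac{2\{\pl(\hat\beta)-\pl(0)\}}{M}\to_p2\cF(r^*)>0 .
\]
\end{theorem}

The two terms of \eqref{eq:Gamma} explain the threshold. The second is the signal. A count averages the covariate over many pieces, so the information about $\beta$ is only of order $n/M$. The first is the gain from fitting noise, which is of order $M$. The baseline can exploit the fluctuations of $X$ only through the measure $v(\beta)\,dA$, which has one sign and whose total mass is pinned by the counts. A larger $|v(\beta)|$ loosens this constraint. The two terms balance when $M\asymp n/M$.

\section{Standard Errors and an Alternative Estimator}\label{sec:inference}

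Let $\bar X(t)$ be the mean of the $X_i(t)$ over the subjects under observation at $t$, weighted by $e^{\hat\beta X_i(t)}$. Put $D_j=\int_{I_j}e^{\hat\beta X}(X-\bar X)\,d\hat\Lambda$ and $\hat\mu_j=\mu_j(\hat\theta)$. The $\bar X$-based robust variance estimator of \citep{Sun2026} is $\widehat{\mathrm{SE}}{}^2=\hat\Sigma/(n\hat\Omega^2)$, where
\[
\hat\Omega=-\frac1n\sum_{i,j}\frac{D_{ij}^2}{\hat\mu_{ij}},\qquad
\hat\Sigma=\frac1n\sum_i\Big\{\sum_j\Big(\frac{Y_{ij}}{\hat\mu_{ij}}-1\Big)D_{ij}\Big\}^2 .
\]

\begin{theorem}\label{thm:wald}
Under the assumptions of Theorem~\ref{thm:critical} or of Theorem~\ref{thm:null}, $|\hat\beta-\beta_0|/\widehat{\mathrm{SE}}\to_p\infty$. Hence the coverage of the robust Wald interval tends to zero.
\end{theorem}

The difficulty disappears if no baseline is fitted. Let $\bar x$, $\hat s^2$ and $\hat\chi(\beta)$ be the mean, the variance and the function $\chi$ of the pooled distribution of $X$ over all observed person-time. Let $\bar X_{ij}$ be the time average of $X_i$ over $I_{ij}$, and let $\bar y=\sum Y_{ij}/\sum|I_{ij}|$. Define $\tilde\beta$ by
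\begin{equation}\label{eq:moment}
\hat\chi(\tilde\beta)=\hat s^2\,\frac{\sum_{i,j}Y_{ij}(\bar X_{ij}-\bar x)}{\sum_{i,j}Y_{ij}(\bar X_{ij}-\bar x)^2},
\end{equation}
taking the nearest endpoint of $\cB$ if there is no root in $\cB$. Set
\[
\widetilde{\mathrm{SE}}=\frac{\hat s^2\big[\sum_i\{\sum_j(Y_{ij}-\bar y|I_{ij}|)(\bar X_{ij}-\bar x)\}^2\big]^{1/2}}{\hat\chi'(\tilde\beta)\sum_{i,j}Y_{ij}(\bar X_{ij}-\bar x)^2}.
\]
Neither quantity requires knowledge of $M$ or of the design.

\begin{theorem}\label{thm:moment}
Suppose that (C1)--(C4) hold.
\begin{enumerate}[label=(\alph*)]
\item If $1\ll M\ll n$, then $\tilde\beta-\beta_0=O_p(\sqrt{M/n}+1/M)$.
\item If $n^{1/3}\ll M\ll n$, then $(\tilde\beta-\beta_0)/\widetilde{\mathrm{SE}}\to_dN(0,1)$, and $\sqrt{n/M}\,\widetilde{\mathrm{SE}}$ converges in probability to a positive constant.
\item For Poisson counts there is $c>0$ with the following property. Every estimator makes an error of at least $c\sqrt{M/n}$ with probability at least $1/3$ at one of the two coefficients $\beta_0$ and $\beta_0+2c\sqrt{M/n}$, even if $A_0$ is known.
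\end{enumerate}
\end{theorem}

So the data support consistent estimation up to $M=o(n)$, while the likelihood estimator stops at $M=o(\sqrt n)$.

\section{An Example}\label{sec:example}

Suppose that all subjects are seen at the times $j/J$, the baseline rate is constant, and $c_{jj}=\phi A_0(I_j)$ for a constant $\phi$. Let $X^\circ$ be $0$ or $1$ with equal probability, and take $\cB=[-b,b]$, $\beta_0\ge0$ and $\cG_n=(0,1]$. Then $v(\beta)=\tanh(\beta/2)$ and $W_\beta=v(\beta)(2X^\circ-1)$. Let $n_e=nA_0(I_1)$ be the expected number of events per interval in the whole sample. In the critical regime, put
\[
\gamma=\frac\kappa\alpha=\lim\frac MJ\sqrt{\frac{\phi}{n_e}},\qquad v_0=\tanh(\beta_0/2).
\]

Now $\Gamma_\kappa=\phi\{\Psi(|v|/\gamma)-\bar\rho(v-v_0)^2/(2\gamma^2)\}$, which does not decrease when $v$ is replaced by $|v|$. For $s=v/\gamma\ge0$ it equals $\phi\{F(s)+\bar\rho sv_0/\gamma\}$ plus a constant. This is strictly concave and is largest at $s=m(\bar\rho v_0/\gamma)$. Theorem~\ref{thm:critical} therefore gives
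\[
\tanh(|\hat\beta|/2)\to_p\min\{\gamma\,m(\bar\rho v_0/\gamma),\ \tanh(b/2)\}.
\]

Under (D1) the first entry is $E(v_0+\gamma\xi)_+\ge\gamma/\sqrt{2\pi}$. Once $\gamma\ge\sqrt{2\pi}$, that is, once there are $\sqrt{2\pi n_e/\phi}$ pieces per interval, the estimate goes to the boundary however large $b$ is.

As an illustration, take Poisson counts, $13$ weekly exposure values per quarterly visit, $100$ events per quarter, and no true effect. Then $\gamma=1.3$, and the limit corresponds to a rate ratio of about $3.2$ or its reciprocal. This number is an evaluation of the limit, not a simulation result.

In the regime of Theorem~\ref{thm:null}, the constants in Lemma~\ref{lem:gauss} show that the likelihood ratio statistic in this example is asymptotic to $\phi M/2$ under (D1) and to $\phi M$ under (D2).

\section{Discussion and Concluding Remarks}\label{sec:discussion}

In the setting studied here, a nonparametric baseline that may jump on the time scale of the covariate absorbs noise and inflates the coefficient. This happens even when the model is correct and the counts are Poisson. The example suggests a simple diagnostic: compare the number of covariate changes per interval with the square root of the number of events per interval.

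Several limitations should be stated. We treat one covariate with no persistent difference between subjects. A persistent component would carry information of order $n$ and would change the conclusions. We study the global maximizer, not an EM iterate stopped at a fixed tolerance. We do not claim that tests are valid for $M\ll n^{1/3}$, nor that Wald intervals are valid throughout the consistent regime when $\beta_0\ne0$.

Finally, the theorems do not account for the numbers in \citep{Sun2026} that prompted the question. Those simulations have unseparated visits and a second covariate. Moreover, the bias reported there is negative for a positive coefficient, whereas the limits found here exaggerate the effect.

\appendix
\section{Proofs of the Asymptotic Properties}\label{app:A}

\subsection{Preliminaries}

Constants $c,C$ and those implied by $\lesssim$ do not depend on $n$, $M$ or $\theta$. We identify $\theta$ with $(\beta,A)$ and write $v=v(\beta)$, $v_0=v(\beta_0)$, $\mu^0_j=\mu_j(\theta_0)$ and $\kappa_n=M/\sqrt n$. The empirical and true measures are $\Pn$ and $\bP$. Population quantities at a random $\theta$ are computed with $\theta$ held fixed.

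A maximizer over $\Lambda$ satisfies $\sum\mu_{ij}=\sum Y_{ij}$. Also $1+W_\beta\ge c$, and a positive fraction of the subjects is followed over all of $(0,1]$. So, with probability tending to one, all profile maximizers lie in $\Theta=\{\theta:\beta\in\cB,\ A(0,1]\le C_1\}$, where we take $C_1\ge A_0(0,1]$. All uniform statements refer to $\Theta$. There the $\mu_j$ are bounded and $\mu_j^0\asymp1$.

Call $C_k=((k-1)/M,k/M]$ a \emph{cell}. By (C5) there is a sequence $\eta_n\to0$ such that, with probability tending to one, every point is within $\eta_n/M$ of a point of $\cG_n$ in the same cell. We work on this event. Let $A_0^{\cG}$ be obtained from $A_0$ by moving each point to such a grid point.

For a nonnegative measure $\nu$ and a function $f$, put $\|\nu\|^2=\sum_k\nu(C_k)^2$ and $[f]^2=M^{-1}\sum_k\sup_{C_k}f^2$. Then
\begin{equation}\label{eq:CS}
\Big|\int f\,d\nu\Big|\le\sqrt M\,[f]\,\|\nu\|,\qquad \|A_0^{\cG}\|=\|A_0\|\lesssim M^{-1/2}.
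\end{equation}

\paragraph{Moments of the covariate.}
The ratio $\tilde W_\beta=W_\beta/v(\beta)$ extends smoothly to $\beta=0$. It has mean $0$ and variance $1$, and it is bounded together with its first two $\beta$-derivatives. Let $\rho_M(s,t)$ be the probability that $s$ and $t$ lie in the same piece. It is the indicator of a common cell, or $(1-|s-t|)^{M-1}$, or $e^{-M|s-t|}$. In each case $\rho_M\le e^{1-M|s-t|}$, and $\rho_M\ge e^{-1}$ within a cell. Hence
\begin{equation}\label{eq:mom}
E\Big(\int\tilde W_\beta\,d\nu\Big)^2=\iint\rho_M\,d\nu\,d\nu\asymp\|\nu\|^2,\qquad
E\Big(\int\tilde W_\beta\,d\nu\Big)^4\lesssim\|\nu\|^4 .
\end{equation}
For the second bound, condition on the pieces $P_k$ to obtain $CE\{\sum_k\nu(P_k)^2\}^2$. By the Cauchy--Schwarz inequality this is at most $C(\iint\rho_M^{1/2}d\nu\,d\nu)^2$.

Write $\mu_j-\mu_j^0=d_j+R_j$, where
\[
d_j=(A-A_0)(I_j),\qquad R_j=\int_{I_j}W_\beta\,dA-\int_{I_j}W_{\beta_0}dA_0,\qquad E[R_j\mid T]=0 .
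\]
Put $V=\bP\sum_jd_j^2$ and $\cE=\bP\sum_jR_j^2$. Restricting to the event $\{T_0=0,\,T_J=1\}$ and using $J\le1/s_0$, we get
\begin{equation}\label{eq:total}
\cE\gtrsim E\Big(\int W_\beta\,dA-\int W_{\beta_0}dA_0\Big)^2,\qquad V\gtrsim\{(A-A_0)(0,1]\}^2 .
\end{equation}
Together with \eqref{eq:mom}, this gives
\begin{equation}\label{eq:energy}
v^2\|A\|^2\lesssim\cE+v_0^2/M,\qquad \cE\lesssim v^2\|A\|^2+v_0^2/M .
\end{equation}

\paragraph{What the visits determine.}
Summing the $d_j$ forward from $T_0=0$ or backward from $T_J=1$ shows that
\begin{equation}\label{eq:poincare}
\int\{(A-A_0)(0,t]\}^2\,d\Pi(t)\lesssim V .
\end{equation}
Let $\mathcal Z$ be the set of functions $z(t)=\int_{[t,1]}g\,d\Pi$ with $g$ bounded. By Fubini's theorem and \eqref{eq:poincare},
\begin{equation}\label{eq:Z}
\Big|\int z\,d(A-A_0)\Big|\le C_z\sqrt V,\qquad z\in\mathcal Z .
\end{equation}
The functions $w$ and $\sigma$ are bounded away from $0$ and $\infty$. Their increments from $s$ to $t$ are at most $C\Pi[s,t)$ in absolute value, and $\Pi\{1\}>0$. Hence both belong to $\mathcal Z$.

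\paragraph{The likelihood.}
Let $\epsilon_j=Y_j/\mu_j^0-1$, $\epsilon(t)=\sum_j\epsilon_j1_{I_j}(t)$ and
\[
G_\beta(t)=n^{-1/2}\sum_i\epsilon_i(t)\tilde W_{\beta,i}(t).
\]
With $\delta_j=\mu_j/\mu_j^0-1$ and $h(\delta)=\delta-\log(1+\delta)$, each term of $\ell_n(\theta)-\ell_n(\theta_0)$ equals $\epsilon_j(d_j+R_j)-Y_jh(\delta_j)$.

Call $A$ \emph{close} if $A(I)\ge A_0(I)/2$ for all intervals $I$ of length at least $s_0$. Then $\delta_j\ge c_1-1$ for some constant $c_1\in(0,1)$. Let $\tilde h$ equal $h$ to the right of $c_1-1$, and the quadratic Taylor polynomial of $h$ at that point to the left. Then $\tilde h\le h$. On the bounded range of the $\delta_j$ we have $\tilde h\asymp\delta^2$, $|\tilde h'|\lesssim|\delta|$ and $\tilde h=\delta^2/2+O(|\delta|^3)$.

Put $q_\theta=\sum_jY_j\tilde h(\delta_j)$, so that $\bP q_\theta\asymp V+\cE$. We obtain
\begin{equation}\label{eq:basic}
\ell_n(\theta)-\ell_n(\theta_0)\le\sum_{i,j}\epsilon_{ij}d_{ij}+\sqrt n\,v\int G_\beta\,dA-\sqrt n\,v_0\int G_{\beta_0}dA_0-n\Pn q_\theta ,
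\end{equation}
with equality if $A$ is close. The third term has mean zero and variance $O(nv_0^2/M)$.

\begin{lem}\label{lem:emp}
Let $\Delta_n=\log^5n$. Uniformly on $\Theta$,
\[
\Big|\sum_{i,j}\epsilon_{ij}d_{ij}\Big|\le O_p(1)\,n^{1/6}(nV+n^{1/3})^{1/2},\qquad
n|(\Pn-\bP)q_\theta|\le O_p(1)\,\Delta_n^{1/3}(n\bP q_\theta+\Delta_n)^{2/3}.
\]
\end{lem}

Let $Z$ be the centered Gaussian process on $\mathbb R$ with covariance $\rho(x,y)=1\{\lceil x\rceil=\lceil y\rceil\}$ under (D1) and $\rho(x,y)=e^{-|x-y|}$ under (D2).

\begin{lem}\label{lem:score}
(a) All moments of $\sup_{\beta\in\cB,\,t\in C_k}\{|G_\beta(t)|+|\partial_\beta G_\beta(t)|\}$ are bounded uniformly in $k$ and $n$. For $s,t$ in one cell, $E\{G_\beta(s)-G_\beta(t)\}^2\lesssim M|s-t|+\Pi(\overline{C_k})$.

(b) If $M\to\infty$, then $EG_\beta(s)G_\beta(t)=\rho_M(s,t)\varsigma(s,t)+o(1)$ uniformly in $s,t,\beta$. Here $\varsigma$ is bounded, $\varsigma(t,t)=\sigma^2(t)$ and $|\varsigma(s,t)-\sigma^2(t)|\lesssim\Pi[s\wedge t,s\vee t]$.

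(c) Let $M\to\infty$, fix $\beta$ and $L$, and let $t\ne t'$ be points that are not atoms of $\Pi$. Rescale to $(0,L]$ two blocks of $L$ cells containing $t$ and $t'$. The restrictions of $G_\beta$ to these blocks converge jointly in law, in the uniform norm, to $\sigma(t)Z$ and $\sigma(t')Z'$, where $Z'$ is an independent copy of $Z$.
\end{lem}

Put $\tau_n=n^{1/3}+|v_0|\sqrt{n/M}$. Lemma~\ref{lem:emp}, \eqref{eq:basic} and Young's inequality give, uniformly,
\begin{align}
\ell_n(\theta)-\ell_n(\theta_0)&\le\sqrt n\,v\int G_\beta\,dA-cn(V+\cE)+O_p(\tau_n),\label{eq:U}\\
\ell_n(\theta)-\ell_n(\theta_0)&\ge\sqrt n\,v\int G_\beta\,dA-Cn(V+\cE)-O_p(\tau_n)\quad\text{for close }A.\label{eq:L}
\end{align}
By Lemma~\ref{lem:score}(a), $\bar G=[\sup_\beta(|G_\beta|+|\partial_\beta G_\beta|)]$ is $O_p(1)$. By \eqref{eq:CS},
\begin{equation}\label{eq:S}
\Big|\sqrt n\,v\int G_\beta\,dA\Big|\le\bar G\sqrt{nM}\,|v|\,\|A\| .
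\end{equation}

\subsection{Proof of Theorem~\ref{thm:threshold}}

If $\kappa_n\not\to0$, a subsequence converges in $(0,\infty]$. A finite limit is covered by Theorem~\ref{thm:critical}, proved in the next subsection. Since $\beta_0$ is interior and $v$ is strictly increasing, $\max_\cB|v|>|v_0|$. So it suffices to treat $\kappa_n\to0$ and $\kappa_n\to\infty$.

\paragraph{The case $\kappa_n\to0$.}
The distribution functions of $A_0^{\cG}$ and $A_0$ differ by $O(\eta_n/M)$, and the expected number of pieces is at most $M+1$. Hence $V+\cE\lesssim\eta_n^2/M$ at $(\beta_0,A_0^{\cG})$. By \eqref{eq:L} and \eqref{eq:S},
\[
\ell_n(\hat\theta)-\ell_n(\theta_0)\ge-O_p(\sqrt n)-o(n/M).
\]
By \eqref{eq:U}, \eqref{eq:S} and \eqref{eq:energy}, the left side is at most $-cn(V+\cE)+O_p(M+\sqrt n)$. Since $M+\sqrt n=o(n/M)$, we get $M(V+\cE)\to_p0$ at $\hat\theta$.

Let $S$ be the sum, over all pieces, of the centered values of $X$. Then $ES^2\lesssim M$ and $E[S\int W_\beta\,dA]=\chi(\beta)A(0,1]$. By \eqref{eq:total} and the Cauchy--Schwarz inequality,
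\[
|\chi(\beta)A(0,1]-\chi(\beta_0)A_0(0,1]|\lesssim\sqrt{M\cE},\qquad|(A-A_0)(0,1]|\lesssim\sqrt V .
\]
Hence $\chi(\hat\beta)\to_p\chi(\beta_0)$, and so $\hat\beta\to_p\beta_0$.

\paragraph{The case $\kappa_n\to\infty$.}
We use two published results.

The first is Theorem~4 of Adamczak \citep{Adamczak2008}. Consider a countable class of centered functions with variances at most $s^2$ and an envelope with bounded exponential Orlicz norm. The supremum $\zeta$ of the absolute empirical process satisfies, for each $\eta>0$,
\begin{equation}\label{eq:adam}
\Pr(\zeta\ge2E\zeta+y)\le\exp\{-y^2/(2(1+\eta)s^2)\}+3\exp(-c_\eta y\sqrt n/\log n).
\end{equation}
Our classes can be taken countable by left continuity in $t$.

The second is Proposition~2.1 of \citep{CCK2017}. Consider a normalized sum of i.i.d.\ centered $d$-vectors whose coordinates have variances bounded below and bounded exponential Orlicz norms. Its probabilities of rectangles are within $C\{\log^7(dn)/n\}^{1/6}$ of those of the Gaussian vector with the same covariance.

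Put $x_n=\sqrt{2\log\kappa_n}$ and $\zeta_k=\sup_{\beta,\,t\in C_k}|G_\beta(t)|/\sigma(t)$. Fix $\eta>0$. By Lemma~\ref{lem:score}(a),(b) and \eqref{eq:adam}, there is a level $y_n=C+(1+\eta)x_n$ with $E(\zeta_k-y_n)_+^2\lesssim1/\kappa_n$. So $\sum_k(\zeta_k-y_n)_+^2=O_p(\sqrt n)$. By \eqref{eq:Z} applied to $\sigma$,
\[
\int|G_\beta|\,dA\le y_n\int\sigma\,dA_0+Cy_n\sqrt V+O_p(n^{1/4})\|A\| .
\]
Insert this in \eqref{eq:U}, use \eqref{eq:energy}, and maximize over $V$ and $|v|\|A\|$. Since $y_n^2+n/M+\tau_n=O(\sqrt n)$ and $\eta$ is arbitrary,
\begin{equation}\label{eq:superupper}
\frac{\pl(\beta)-\ell_n(\theta_0)}{\sqrt n\,x_n}\le|v(\beta)|\int\sigma\,dA_0+o_p(1)\quad\text{uniformly in }\beta .
\end{equation}

It remains to attain this bound at a point $\beta^\dagger$ that maximizes $|v|$. Write $G=\operatorname{sign}(\beta^\dagger)G_{\beta^\dagger}$. Split $(0,1]$ into $\lceil\sqrt n\rceil$ equal blocks, and put the $A_0$-mass of each block at a grid point of that block where $G$ is largest. Let $G^*(t)$ be this largest value for the block containing $t$. The resulting $A$ is close and has $V\lesssim1/n$ and $\|A\|^2\lesssim n^{-1/2}$. By \eqref{eq:L},
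\[
\pl(\beta^\dagger)-\ell_n(\theta_0)\ge\sqrt n\,|v(\beta^\dagger)|\int G^*dA_0-O_p(\sqrt n).
\]

Fix an integer $l$ and a point $t$ that is not an atom of $\Pi$. Take the midpoints of every $l$th cell inside the block containing $t$; there are $d\sim\kappa_n/l$ of them. By Lemma~\ref{lem:score}(b), the values of $G$ there have variances tending to $\sigma^2(t)$ and correlations at most $Ce^{-l}+o(1)$. The Gaussian approximation and Slepian's inequality show that their maximum is at least $\{\sigma(t)(1-Ce^{-l})^{1/2}-o_p(1)\}x_n$.

Moving the midpoints to the grid changes this maximum by $o_p(x_n)$. Indeed, by Lemma~\ref{lem:score}(a), \eqref{eq:adam} applies with $s^2=o(1)$ to the increments within distance $\eta_n/M$ of each midpoint, and we take a union bound over the $d$ midpoints.

As $l$ is arbitrary, $\{\sigma(t)-G^*(t)/x_n\}_+\to_p0$. These variables have second moments bounded uniformly in $t$, because $-G^*(t)$ is at most the supremum of $|G|$ over one cell. Dominated convergence gives $\int G^*dA_0\ge x_n\{\int\sigma\,dA_0-o_p(1)\}$. Comparison with \eqref{eq:superupper} yields $|v(\hat\beta)|\to_p\max_\cB|v|$. \qed

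\subsection{Proofs of Theorems~\ref{thm:critical} and \ref{thm:null}}

We first describe the local Gaussian problem. For an integer $L\ge2$ put $l=\lfloor\sqrt L\rfloor$. For measures $u,u'$ put $\langle u,u'\rangle=\iint\rho\,du\,du'$. Define
\[
\Phi_L(z)=\sup_u\Big\{\int(Z+z)\,du-\tfrac12\langle u,u\rangle\Big\},\qquad
F_L(s)=\sup_u\Big\{\int Z\,du-\tfrac12\langle u,u\rangle\Big\}.
\]
The first supremum is over all nonnegative measures on $(0,L]$. The second is over those of mass $sL$ on $(0,L-l]$.

\begin{lem}\label{lem:gauss}
(a) $m$ is a continuous increasing bijection from $\mathbb R$ to $(0,\infty)$, and $\bar\rho\,m(z)>z$. The function $\Phi(z)=\int_{-\infty}^zm$ is finite, and $F(s)=\inf_z\{\Phi(z)-zs\}$.

(b) $E\Phi_L(z)\le L\Phi(z)+C_z$, with $C_z$ locally bounded in $z$.

(c) For $s>0$, $EF_L(s)/L\ge-Cs^2$ and $\liminf_LEF_L(s)/L\ge F(s)$.

(d) The pair $(m(0),\max F)$ equals $(1/\sqrt{2\pi},\,1/4)$ under (D1) and $(4/(3\sqrt{2\pi}),\,1/2)$ under (D2).
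\end{lem}

Both theorems follow from one approximation.

\begin{prop}\label{prop:main}
Suppose that (C1)--(C5) hold, $M\gg n^{1/3}$, $\kappa_n=O(1)$ and $v_0=O(\kappa_n)$. Then $nV+nv^2\|A\|^2=O_p(M)$ at $\hat\theta$, and $v(\hat\beta)=O_p(\kappa_n)$. For every $\bar r<\infty$,
\[
\sup_{|v(\beta)|\le\bar r\kappa_n}\Big|\frac{\pl(\beta)-\ell_n(\theta_0)}{M}-\Gamma_{\kappa_n}(\beta)\Big|\to_p0 .
\]
\end{prop}

\begin{proof}
Write $r=|v|/\kappa_n$. Note that $\tau_n=o(M)$, $n/M^2=o(M)$ and $nv_0^2/M=O(M)$.

\emph{Step 1: localization.} By \eqref{eq:U}, \eqref{eq:S} and \eqref{eq:energy},
\[
\ell_n(\theta)-\ell_n(\theta_0)\le-cn(V+v^2\|A\|^2)+O_p(M).
\]
By \eqref{eq:L} at $(\beta,A_0^{\cG})$, we have $\pl(\beta)-\ell_n(\theta_0)\ge-O_p(M)$ uniformly in $r\le\bar r$. This proves the first claim. By \eqref{eq:total}, $\hat A(0,1]\to_pA_0(0,1]$, and $M\|A\|^2\ge A(0,1]^2$ for every $A$. The second claim follows.

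It also follows that, with probability as near one as we wish, the profile maximizers with $r\le\bar r$ lie in
\[
\cL=\{\theta\in\Theta:\ r\le\bar r,\ nV+nv^2\|A\|^2\le C_2M\}
\]
for large $C_2$. On $\cL$ we have $V\to0$ and $M\|rA\|^2\le C_2$. In the remaining steps $C_2$ is fixed but arbitrary.

\emph{Step 2: quadratic expansion.} On $\cL$, \eqref{eq:mom} gives $E[R_j^4\mid T]\lesssim(M/n)^2$ and $E[\{\mu_j^0-A_0(I_j)\}^2\mid T]\lesssim1/M$. Therefore
\[
E[\mu_j^0\tilde h(\delta_j)\mid T]=\frac{d_j^2+E[R_j^2\mid T]}{2A_0(I_j)}+O\big(|d_j|^3+M^{-1/2}d_j^2\big)+o(M/n).
\]
If $|d_j|$ is below a small constant, the term in $d_j^2$ absorbs the $O(\cdot)$ error. For the other $j$ we use $\tilde h\ge0$. Their expected number is $O(V)=o(1)$, and each has $E[R_j^2\mid T]\lesssim M/n$. With $\cE_w=\bP\sum_jR_j^2/A_0(I_j)$, we conclude that
\[
\bP q_\theta\ge\cE_w/2-o(M/n).
\]
Equality holds if the distribution functions of $A$ and $A_0$ differ by $O(1/M)$. By Lemma~\ref{lem:emp} and \eqref{eq:basic}, uniformly on $\cL$,
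\begin{equation}\label{eq:quad}
\ell_n(\theta)-\ell_n(\theta_0)\le\sqrt n\,v\int G_\beta\,dA-\frac n2\cE_w+o_p(M),
\end{equation}
with equality under the same condition.

\emph{Step 3: the terms involving $A_0$.} Call $f$ \emph{admissible} if it is bounded, continuous off a countable set and constant on each gap. We claim that then
\begin{equation}\label{eq:pin}
\sup_{\cL}r\Big|\int f\,d(A-A_0)\Big|\to0 .
\end{equation}
Suppose that $g\in L_2(0,1)$ is orthogonal to $\mathcal Z$. Then $\int_0^tg$ vanishes $\Pi$-almost everywhere, hence on $\cS$. So $g=0$ almost everywhere on $\cS$ and $g$ integrates to zero over each gap, which makes $g$ orthogonal to $f$. Thus $f$ is an $L_2$-limit of elements $z\in\mathcal Z$. For each such $z$, $[f-z]\to\|f-z\|_{L_2}$ by Riemann integrability. Now \eqref{eq:CS} and \eqref{eq:Z} prove \eqref{eq:pin}.

Let $w(s,t)=E\sum_j1_{I_j}(s)1_{I_j}(t)/A_0(I_j)$, so that $|w(s,t)-w(t)|\lesssim\Pi[s\wedge t,s\vee t]$. Put
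\[
k(\nu,\nu')=\iint\rho_M(s,t)w(s,t)\,d\nu(s)\,d\nu'(t),\qquad c_\beta=\Cov(W_\beta,W_{\beta_0}).
\]
Then $\cE_w=v^2k(A,A)-2c_\beta k(A,A_0)+v_0^2k(A_0,A_0)$.

The functions $f_n(t)=M\int\rho_M(s,t)w(s,t)\,dA_0(s)$ are uniformly bounded. For all $t$ outside a countable set, $f_n(t_n)\to\bar\rho\,w(t)a_0(t)$ whenever $t_n\to t$. So $[f_n-\bar\rho wa_0]\to0$. The function $wa_0$ is admissible by (C3), and $|c_\beta|/\kappa_n^2\lesssim r$. Using \eqref{eq:CS} and \eqref{eq:pin}, the right side of \eqref{eq:quad} divided by $M$ is therefore
\[
H_\beta(rA)+\frac{\bar\rho Q}{2\kappa_n^2}(2c_\beta-v_0^2)+o_p(1),\qquad
H_\beta(\nu)=\pm\int G_\beta\,d\nu-\frac M2k(\nu,\nu),
\]
where $\pm$ is the sign of $v$. Since $2c_\beta-v_0^2=v^2-\Var(W_\beta-W_{\beta_0})$, we have
\[
\Gamma_{\kappa_n}(\beta)=\cF(r)+\frac{\bar\rho Q}{2\kappa_n^2}(2c_\beta-v_0^2).
\]
It remains to bound $H_\beta(rA)$ above by $\cF(r)+o_p(1)$ on $\cL$, and to attain this bound by grid measures for which \eqref{eq:quad} is an equality. We now treat $r\in[0,\bar r]$, $\beta\in\cB$ and the sign as free parameters. The two signs are handled identically.

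\emph{Step 4: upper bound.} Fix $\beta$, an admissible $f$ and $L$. Group the cells into consecutive blocks of $L$, with one shorter block at the end. The kernel of $k$ is nonnegative, so
\[
\sup_{\nu\ge0}\Big\{H_\beta(\nu)+\int f\,d\nu\Big\}\le\frac1M\sum_b\zeta_b ,
\]
where $\zeta_b$ is $M$ times the same supremum over measures on block $b$.

As in \eqref{eq:total}, $k(\nu,\nu)\gtrsim\|\nu\|^2$. So the supremum on block $b$ may be restricted to $M\nu(b)\le C_L(1+\sup_b|G_\beta|)$. It follows that $\zeta_b$ has bounded moments of all orders. It also depends continuously, in the uniform norm, on $G_\beta$, $f$ and the kernel.

Consider the block containing a point $t$ at which $f$ is continuous and $\Pi$ has no atom. Rescale time by $M$ and substitute $u=Mw(t)\nu/\sigma(t)$. By Lemma~\ref{lem:score}(c), $\zeta_b$ converges in law to $\phi(t)\Phi_L\{f(t)/\sigma(t)\}$, and the limits at two such points are independent. Write $M^{-1}\sum_b\zeta_b$ as $L^{-1}$ times an integral over $t$; the short block contributes $O_p(1/M)$. Dominated convergence, applied to the mean and the variance, gives
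\begin{equation}\label{eq:lln}
\frac1M\sum_b\zeta_b\to_p\frac1L\int_0^1\phi(t)\,E\Phi_L\{f(t)/\sigma(t)\}\,dt .
\end{equation}
Let $L\to\infty$, and use Lemma~\ref{lem:gauss}(b) and \eqref{eq:pin}. Since $a_0=\phi\alpha/\sigma$, we obtain
\begin{equation}\label{eq:dual}
H_\beta(rA)\le\int_0^1\phi\,\{\Phi(f/\sigma)-r\alpha f/\sigma\}\,dt+o_p(1).
\end{equation}
This holds uniformly over all $r\le\bar r$ and $A$ with $nV\le C_2M$ and $M\|rA\|^2\le C_2$. It is also uniform in $\beta$, because $H_\beta(rA)$ is Lipschitz in $\beta$ with constant $\sqrt{C_2}\,\bar G$.

For $r>0$, the admissible choice $f=\sigma m^{-1}(r\alpha)$ makes the integral equal to $\cF(r)$. For $r=0$, a large negative constant $f$ brings it arbitrarily near $\cF(0)=0$. By continuity and compactness, finitely many $f$ approximate $\cF$ uniformly on $[0,\bar r]$ to any given accuracy. This proves the upper bound.

\emph{Step 5: lower bound.} Fix $\beta$, $r>0$ and $L$. On each full block $b$, let $A_b$ maximize $H_\beta(rA_b)$ among measures of mass $A_0(b)$ on the first $L-l$ cells of the block. A maximizer up to $o(1/M)$ will do. Move $A_b$ to the grid within cells, and put the $A_0$-mass of the short block at one of its grid points.

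The sum $A$ of these measures has $M\|A\|^2\lesssim L$, and its distribution function is within $O(L/M)$ of that of $A_0$. So it belongs to $\cL$ for large $C_2$, and \eqref{eq:quad} is an equality.

Different full blocks are separated by at least $l$ empty cells. Their cross terms therefore contribute $O(Le^{-l})$ to $H_\beta(rA)$, and the short block contributes $O_p(1/M)$.

Now consider the block containing $t$. For almost every $t$, Lemma~\ref{lem:score}(c) shows that the move to the grid changes $MH_\beta(rA_b)$ by $o_p(1)$. With the substitution of Step 4, $MH_\beta(rA_b)$ converges in law to $\phi(t)F_L\{r\alpha(t)\}$. The moments are bounded and the limits at two points are independent. As in \eqref{eq:lln},
\[
H_\beta(rA)\ge\frac1L\int_0^1\phi\,EF_L(r\alpha)\,dt-CLe^{-l}-o_p(1).
\]
By Lemma~\ref{lem:gauss}(c) and Fatou's lemma, for any $\eta>0$ the right side is at least $\cF(r)-\eta-o_p(1)$ when $L$ is large. For $r=0$ take $A=A_0^{\cG}$.

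Finally, restrict to an event $\{\bar G\le C\}$ of probability near one. There $H_\beta(rA)$ is Lipschitz in $(r,\beta)$, with a constant depending only on $L$ and $C$. So the same $A$ achieves $\cF(r)-2\eta-o_p(1)$ on a fixed neighborhood of $(r,\beta)$. A finite subcover of $[0,\bar r]\times\cB$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:critical}]
For large $\bar r$, Proposition~\ref{prop:main} covers all of $\cB$, and $\Gamma_{\kappa_n}\to\Gamma_\kappa$ uniformly. Since $\Gamma_\kappa$ is continuous, $\hat\beta$ approaches its set of maximizers.

If $|v(\beta)|\le|v_0|$, then $\Gamma_\kappa(\beta)\le\Gamma_\kappa(\beta_0)$, because $\Psi$ is increasing. Now move $\beta$ from $\beta_0$ in a direction that increases $|v|$. The first term of \eqref{eq:Gamma} grows by at least $c|\beta-\beta_0|$, since $\Psi'>0$ and $\Psi'(0+)=\infty$. The second term is $O\{(\beta-\beta_0)^2\}$. Hence $\max\Gamma_\kappa>\Gamma_\kappa(\beta_0)$, and every maximizer has $|v|>|v_0|$.
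\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:null}]
Here $\Gamma_{\kappa_n}(\beta)=\cF(|v(\beta)|/\kappa_n)$. The function $\cF$ is strictly concave, with $\cF(0)=0$, $\cF'(0+)=\infty$ and $\cF(\infty)=-\infty$. So it has a unique maximizer $r^*>0$, and $\cF(r^*)>0$.

Since $\kappa_n\to0$, every $r\le\bar r$ is eventually attained in $\cB$. Proposition~\ref{prop:main} then gives $|v(\hat\beta)|/\kappa_n\to_pr^*$ and the limit of the likelihood ratio. Finally, $v(\beta)\sim\beta\operatorname{sd}(X^\circ)$ as $\beta\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:wald}}

In both regimes, $|v(\hat\beta)|/\kappa_n$ and $|\hat\beta-\beta_0|/\kappa_n$ are bounded away from zero in probability. It therefore suffices to show that $\widehat{\mathrm{SE}}{}^2=O_p(M\log^2n/n)$, which is $o_p(\kappa_n^2)$.

Proposition~\ref{prop:main} gives $\|\hat A\|^2=O_p(1/M)$. Hence $\hat A(s,t]\le O_p(1)(t-s+2/M)^{1/2}$ uniformly in $s<t$. For each $\eta>0$ we have $\inf_{t\in\cS}\Pi(t-\eta,t+\eta)>0$. So \eqref{eq:poincare} and $V\to_p0$ imply $\sup_{t\in\cS}|(\hat A-A_0)(0,t]|\to_p0$. Thus all $\hat\mu_{ij}$ lie between two positive constants, with probability tending to one. By the Cauchy--Schwarz inequality,
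\[
\hat\Sigma\le|\hat\Omega|\max_i\sum_j(Y_{ij}-\hat\mu_{ij})^2/\hat\mu_{ij}=O_p(\log^2n)\,|\hat\Omega| .
\]

It remains to show that $|\hat\Omega|\ge c/M$ with probability tending to one. Consider $D_j=\int_{I_j}(1+W_\beta)(X-g)\,dA$ for $\theta\in\Theta$ and any function $g$ with $|g|\le C_3=\sup|X^\circ|$. At each $t$ the integrand is a convex combination of $(1+W_\beta)(X\pm C_3)$. The proof of the second part of Lemma~\ref{lem:emp} therefore applies to $\sum_jD_j^2$, with $Y_j$ replaced by $1$. Uniformly in $(\theta,g)$, it gives
\[
\Pn\sum_jD_j^2\ge\tfrac12\bP\sum_jD_j^2-O_p(\Delta_n/n).
\]

Let $D$ be the same integral over $(0,1]$. As in \eqref{eq:total}, $\bP\sum_jD_j^2\gtrsim ED^2$. With $S$ the sum of centered values used earlier, direct calculation gives
\[
E(SD)=\chi'(\beta)A(0,1]+\chi(\beta)ED .
\]
Hence $A(0,1]\lesssim(M\,ED^2)^{1/2}$. Since $\hat A(0,1]\to_pA_0(0,1]$ and $\Delta_n/n=o(1/M)$, the claim follows. \qed

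\subsection{Proof of Theorem~\ref{thm:moment}}

Let $s^2=\Var X^\circ$, $\xi_j=\bar X_j-EX^\circ$ and $y_0=E\sum_jA_0(I_j)/E\sum_j|I_j|$. Put
\[
\Upsilon=E\sum_j\frac{A_0(I_j)}{|I_j|},\qquad
\Xi=E\sum_j\frac{c_{jj}+\{A_0(I_j)-y_0|I_j|\}^2}{|I_j|}.
\]
For $t$ in an interval $I$, the explicit forms of $\rho_M$ give
\[
M\int_I\rho_M(t,t')\,dt'=\bar\rho+O(e^{-M\operatorname{dist}(t,\partial I)}).
\]
Also $E\sum_k|P_k|^3\lesssim M^{-2}$. Hence, conditionally on $T$ and up to errors $O(M^{-2})$,
\[
E\,Y_j\xi_j=\frac{\bar\rho\,\chi(\beta_0)A_0(I_j)}{M|I_j|},\qquad
E\,Y_j\xi_j^2=\frac{\bar\rho s^2A_0(I_j)}{M|I_j|},\qquad
E\,\xi_j\xi_k=\frac{\bar\rho s^21\{j=k\}}{M|I_j|}.
\]
By \eqref{eq:mom}, $E[\xi_j^4\mid T]\lesssim M^{-2}$. We also have $\bar x-EX^\circ=O_p\{(nM)^{-1/2}\}$. The quantities $\bar y$, $\hat s^2$, $\hat\chi$ and $\hat\chi'$ are within $O_p(n^{-1/2})$ of $y_0$, $s^2$, $\chi$ and $\chi'$, uniformly on $\cB$.

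Consequently the denominator in \eqref{eq:moment} equals $(n\bar\rho s^2\Upsilon/M)\{1+O_p(n^{-1/2}+M^{-1})\}$. The numerator equals
\[
\sum_{i,j}(Y_{ij}-\bar y|I_{ij}|)\xi_{ij}=\sum_i\psi_i+O_p(M^{-1/2}),\qquad \psi=\sum_j(Y_j-y_0|I_j|)\xi_j .
\]
Here $E\psi=\bar\rho\chi(\beta_0)\Upsilon/M+O(M^{-2})$ and $E\psi^4\lesssim M^{-2}$. By (C4), $M\Var\psi\to\bar\rho s^2\Xi>0$. So the right side of \eqref{eq:moment} is
\[
\chi(\beta_0)+\frac{M}{n\bar\rho\Upsilon}\sum_i(\psi_i-E\psi)+O_p(n^{-1/2}+M^{-1}).
\]
Inverting $\hat\chi$ proves (a).

If $M\gg n^{1/3}$, the remainder is $o_p(\sqrt{M/n})$. Lyapunov's theorem gives
\[
\sqrt{n/M}\,(\tilde\beta-\beta_0)\to_dN\Big(0,\ \frac{s^2\Xi}{\bar\rho\Upsilon^2\chi'(\beta_0)^2}\Big).
\]
By Chebyshev's inequality, $(M/n)\sum_i\psi_i^2\to_p\bar\rho s^2\Xi$. Replacing $(y_0,EX^\circ)$ by $(\bar y,\bar x)$ does not change this limit. So $(n/M)\widetilde{\mathrm{SE}}{}^2$ converges to the same variance, which proves (b).

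For (c), compare the Poisson models $(\beta_0,A_0)$ and $(\beta,A_0)$. Their Kullback--Leibler divergence is at most $Cn\cE\lesssim n(\beta-\beta_0)^2/M$. At $\beta=\beta_0+2c\sqrt{M/n}$ with $c$ small, Pinsker's inequality bounds their total variation distance by $1/3$. The two-point testing bound gives the claim. \qed

\section{The Detailed Proofs}\label{app:B}

\subsection{Proof of Lemma~\ref{lem:emp}}

The distribution functions of the measures in $\Theta$ have $L_2(\Pi)$ bracketing entropy $O(1/\eta)$, with bounded brackets \citep[Theorem~2.7.5]{VW1996}. By the exponential moment in (C4), a small fixed multiple of the class $\{\sum_j\epsilon_jd_j\}$ has the same entropy in the Bernstein norm. Each member has Bernstein norm $O(\sqrt V)$.

Lemma~3.4.3 of \citep{VW1996} bounds the expected supremum of the empirical process over $\{V\le\delta^2\}$ by $C\sqrt\delta\,(1+\delta^{-3/2}n^{-1/2})$. That is,
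\[
E\sup_{nV\le y}\Big|\sum_{i,j}\epsilon_{ij}d_{ij}\Big|\lesssim(ny)^{1/4},\qquad y\ge n^{1/3}.
\]
Divide by $n^{1/6}y^{1/2}$ and sum over $y=2^kn^{1/3}$ to obtain the first bound.

For the second bound we chain in the maximum norm over the sample, as in \citep{RV2008,SST2010}. Let $n^*$ be two plus the total number of breakpoints and visits, and let $Y^*=1+\max_i\sum_jY_{ij}$. Since $M\le n$, we have $E(Y^*\log n^*)\lesssim\log^2n$.

Given the data and $\beta$, the vector $\mu=(\mu_{ij})$ is a convex combination of at most $n^*$ fixed vectors with bounded entries. Draw $O(\eta^{-2}\log n)$ of these vectors at random according to the weights. By Hoeffding's inequality and a union bound over the $O(n)$ coordinates, their average is within $\eta$ of $\mu$ in the maximum norm with positive probability (Maurey's argument). Adding a net for $\beta$, we see that the set of all vectors $\mu$ has entropy $O(\eta^{-2}\log n\log n^*)$ in that norm.

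Let $\Theta_y=\{n\bP q_\theta\le y\}$ and $S_y=\sup_{\Theta_y}n\Pn q_\theta$. Since $|\tilde h'|^2\lesssim\tilde h$, any $\theta,\theta'\in\Theta_y$ satisfy
\[
\sum_i(q_\theta-q_{\theta'})^2(i)\lesssim Y^*S_y\|\mu-\mu'\|_\infty^2,\qquad
\sum_i|q_\theta-q_{\theta'}|(i)\lesssim nY^*\|\mu-\mu'\|_\infty .
\]
Symmetrize, and apply Dudley's bound from $q_{\theta_0}=0$ down to the scale $\eta=1/n$. For $e(y)=E\sup_{\Theta_y}n|(\Pn-\bP)q_\theta|$, this gives
\[
e(y)\lesssim\log^{3/2}n\;E(Y^*S_y\log n^*)^{1/2}+EY^*\lesssim\big[\Delta_n\{y+e(y)\}\big]^{1/2}+\log n .
\]
Hence $e(y)\lesssim(\Delta_ny)^{1/2}$ for $y\ge\Delta_n$. Divide by $\Delta_n^{1/3}y^{2/3}$ and sum over $y=2^k\Delta_n$. \qed

\subsection{Proof of Lemma~\ref{lem:score}}

The function $t\mapsto\epsilon(t)\tilde W_\beta(t)$ is constant on $(s,s']$ unless a visit or a breakpoint falls in $(s,s')$. Within a cell, this event has probability at most $\Pi(s,s')+M(s'-s)$. The conditional moments of the $\epsilon_j$ given $(X,T)$ are bounded, so the increment bound in (a) follows.

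Split a cell into $O(\eta^{-2})$ intervals on which that probability is at most $\eta^2$, and split $\cB$ into $O(\eta^{-1})$ intervals. This yields $O(\eta^{-3})$ brackets of $L_2$-size $O(\eta)$, uniformly in $k$ and $n$. The same holds for $\partial_\beta\tilde W_\beta$. The envelope $C(1+\max_j|\epsilon_j|)$ has a bounded exponential moment. The maximal inequalities in Theorems~2.14.2 and 2.14.5 of \citep{VW1996} give the rest of (a).

By (C4) and \eqref{eq:mom}, $E[\epsilon_j\epsilon_k\mid X,T]$ converges in $L_1$ to $c_{jk}/\{A_0(I_j)A_0(I_k)\}$. As $T$ and $X$ are independent, (b) holds with
\[
\varsigma(s,t)=E\sum_{j,k}\frac{1_{I_j}(s)1_{I_k}(t)\,c_{jk}}{A_0(I_j)A_0(I_k)} .
\]

In (c), the $\Pi$-mass of each block tends to zero. So (b) identifies the limiting covariances, including zero covariance between the two blocks. The Lindeberg condition holds. The brackets and the increment bound give asymptotic equicontinuity within each cell, by the bracketing central limit theorem for changing classes \citep[Theorem~2.11.23]{VW1996}. \qed

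\subsection{Proof of Lemma~\ref{lem:gauss}}

We construct a function $U_z$ and a nonnegative measure $u_z$, jointly stationary and ergodic with $Z$ under integer shifts, such that
\begin{equation}\label{eq:obstacle}
U_z(x)=\int\rho(x,y)\,du_z(y)\ge(Z(x)+z)_+,\qquad U_z=Z+z\quad u_z\text{-a.e.}
\end{equation}
Under (D1), take $U_z=(Z+z)_+$ and $du_z=U_z\,dx$.

Under (D2) we use the change of scale that turns excessive functions into concave ones \citep{DK2003}. Write $Z(x)=e^{-x}B(e^{2x})$. The majorant $K_z$ is nondecreasing, vanishes at $0$, and has limiting slope $0$. So $K_z(y)=\int(y\wedge y')\{-dK_z'(y')\}$, and $-dK_z'$ is carried by the contact set. Then
\[
U_z(x)=e^{-x}K_z(e^{2x}),\qquad du_z(x)=-e^x\,dK_z'(e^{2x})
\]
satisfy \eqref{eq:obstacle}. By Brownian scaling they are shift-equivariant functions of $Z$, and hence stationary and ergodic.

For every $a>0$ we have $K_z(1)\le a+\sup_y\{B(y)+z\sqrt y-ay\}$. This supremum has all moments and decreases to $0$ as $z\to-\infty$. So, in both designs, $EU_z(1)^2$ is locally bounded in $z$ and tends to $0$ as $z\to-\infty$.

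By stationarity, $EU_z(1)=\bar\rho\,m(z)$ and $Eu_z(0,1]=m(z)$. The variable $U_z(1)$ is convex and nondecreasing in $z$. Thus $m$ is convex and positive with $m(-\infty)=0$, so it is a continuous increasing bijection onto $(0,\infty)$. By \eqref{eq:obstacle}, $\bar\rho\,m(z)\ge E(\xi+z)_+>z$.

For the moment define $\Phi(z)=\frac12E\int_{(0,1]}U_z\,du_z$. Both $\sup_{(0,1]}U_z$ and $u_z(0,1]$ are at most $eU_z(1)$. So $\Phi$ is finite and $\Phi(-\infty)=0$. We show below that this agrees with the definition in the lemma.

\emph{Part (b).} On $(0,L]$, $U_z$ is the $\rho$-potential of a measure $u'$. Under (D1), $u'$ is the restriction of $u_z$ to $(0,L]$. Under (D2), it is that restriction plus atoms at $0$ and $L$, of masses at most $U_z(0)$ and $U_z(L)$. For $u\ge0$ on $(0,L]$,
\[
\int(Z+z)\,du-\tfrac12\langle u,u\rangle\le\langle u',u\rangle-\tfrac12\langle u,u\rangle\le\tfrac12\langle u',u'\rangle
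\le\tfrac12\int_{(0,L]}U_z\,du_z+\tfrac12\{U_z(0)^2+U_z(L)^2\}.
\]
Taking expectations proves (b).

\emph{Parts (c) and (a).} Let $s=m(z)$. The uniform measure shows that $F_L(s)/L$ is at least $s$ times the average of $Z$ over $(0,L-l]$, minus $Cs^2$. This lower bound is bounded in $L_2$ and has mean $-Cs^2$.

Next take the restriction of $u_z$ to $(0,L-l]$, multiplied by $\lambda_L=sL/u_z(0,L-l]$. By the ergodic theorem, $\lambda_L\to1$ almost surely. By \eqref{eq:obstacle},
\[
\frac{F_L(s)}{L}+zs\ge\Big(\lambda_L-\frac{\lambda_L^2}2\Big)\frac1L\int_{(0,L-l]}U_z\,du_z\to\Phi(z)\quad\text{a.s.}
\]
Fatou's lemma gives $\liminf_LEF_L(s)/L\ge\Phi(z)-zs$.

For any $z'$ we have $\Phi_L(z')\ge F_L(s)+z'sL$. Combining this with (b) yields $\Phi(z')\ge\Phi(z)+(z'-z)m(z)$. Since $m$ is continuous, $\Phi'=m$, and so $\Phi(z)=\int_{-\infty}^zm$. The function $s\mapsto\inf_z\{\Phi(z)-zs\}$ is continuous on $[0,\infty)$, vanishes at $0$ and has derivative $-m^{-1}(s)$. It therefore equals $F$. This completes (a) and (c).

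\emph{Part (d).} We have $\max F=F\{m(0)\}=\Phi(0)$. Under (D1), $m(0)=E\xi_+$ and $\Phi(0)=\frac12E\xi_+^2$.

Under (D2), $K_0$ is the concave majorant of Brownian motion studied by Groeneboom \citep{Groeneboom1983}. By Proposition~1.2 and (1.1) of \citep{OP2022}, $2K_0(1)-B(1)$ has the chi distribution with five degrees of freedom, and $K_0'(1)$ has density $4E(\xi-a)_+$ for $a>0$. The first fact gives $m(0)=4/(3\sqrt{2\pi})$. The second gives $EK_0'(1)^2=E\xi_+^4/3=1/2$.

By scaling, the law of $K_0(y)K_0'(y)$ does not depend on $y$, and $EK_0'(y)^2=1/(2y)$. Integration by parts now gives
\[
2\Phi(0)=-E\int_{(1,e^2]}K_0\,dK_0'=\int_1^{e^2}EK_0'(y)^2\,dy=1 .
\]
This proves (d). \qed

\end{document}
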